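# Minimax Bayesian estimation of seismic fragility curves under Kullback–Leibler loss

Claude

*Autonomous unpublished manuscript*

## Abstract

A seismic fragility curve gives the failure probability of a structure as a function of a scalar intensity measure (IM). It is often estimated from a small number $k$ of binary tests, which may contain no failure at all. This paper determines the best worst-case accuracy in Kullback–Leibler loss, with no bound on the parameters and no exclusion of such degenerate samples.

For log-normal curves and a known log-normal IM distribution, the minimax risk is $(\log\log k)/(2ek)+O(1/k)$. The posterior mean attains it under the Jeffreys prior capped near step functions, and also under an explicit normal–half-Cauchy prior. In the same setting, the worst-case risk is at least of order $(\log k)/k$ for every estimator that returns a log-normal curve. The same holds for the posterior mean under every proper prior that makes the log-median normal and independent of the log standard deviation.

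Finally, for i.i.d. binary tests with a scalar IM and an arbitrary unknown law, we construct an estimator whose expected logarithmic loss exceeds that of the best probit (or logistic) curve by $O((\log\log k)/k)$. This rate is optimal.

## 1. Introduction

Fragility curves have been used in seismic risk assessment since the 1980s [3]. With binary data, the standard model is the log-normal curve with median $\alpha$ and log standard deviation $\beta$. Small samples are frequently *degenerate*: they contain no failure, or only failures, or the two outcomes are separated by a value of the IM. Maximum likelihood then returns a step function or a constant.

Bayesian methods can avoid such estimates, but they require a prior. A common choice makes $\log\alpha$ normal and independent of $\beta$, as in Straub and Der Kiureghian [4]. Van Biesbroeck, Gauchy, Feau and Garnier [1] proposed the Jeffreys prior instead. They observed numerically that it outperforms both this choice and maximum likelihood. Its posterior is improper on degenerate samples, and a later paper [2] multiplies the prior by a power of $\beta$ to address this.

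The classical theory does not explain these comparisons. The optimality of the Jeffreys prior [5, 6] concerns compact parameter sets, on which degenerate samples become exponentially rare. On such sets, smooth positive priors all have the same prediction risk to first order [7]. Yet one prior is meant to serve all the components of an installation, including those that almost never fail. The relevant guarantee is therefore uniform over all curves.

The closest results come from logistic regression. The finite-sample analyses [8, 9, 10] depend on the size of the parameter. Qian, Rakhlin and Zhivotovskiy [11] remove all boundedness assumptions and obtain an excess risk of order $(\log k)/k$ in fixed dimension. To our knowledge, this was the best uniform rate even for one covariate with an intercept. Work on cumulative regret, such as [12, 13], concerns the sum of the losses over all sample sizes and does not identify the risk at a given size. The benefit of predicting outside the model is known from [9, 14]. A rate $(\log\log k)/k$ also occurs for two-state Markov chains [15].

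In this paper, we solve the uniform problem. Under the log-normal assumptions of [1], we find the minimax risk up to $O(1/k)$ and show that a capped Jeffreys prior attains it. The two competing approaches incur at least a factor of order $\log k$ in place of $\log\log k$. Thus the prior affects the *rate* of convergence in this model. We then show that $(\log\log k)/k$ remains the minimax rate for arbitrary i.i.d. data with a scalar IM, even when the model is wrong.

Section 2 describes the model and the metrics. Section 3 constructs the priors and gives their risk. Section 4 treats the competing approaches, Section 5 removes the log-normal assumptions, and Section 6 concludes. The proofs are in Appendices A–C.

## 2. Bayesian model and performance evaluation metrics

The probability of failure at intensity $a$ is modeled as
$$P_f(a)=\Phi\Big(\frac{\log a-\log\alpha}{\beta}\Big),\qquad \alpha,\beta>0,$$
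where $\Phi$ is the standard normal distribution function. Its density is denoted by $\varphi$. Until Section 5, the true curve belongs to this model and we use the IM distribution of [1].

**Assumption 1.** The logarithm of the IM is normal, with known mean $\mu$ and variance $\sigma^2>0$.

Let $x=(\log a-\mu)/\sigma$, whose law is $P=\mathcal N(0,1)$. We use the parameter
$$\theta=(r,v)\in\mathbb R\times(0,\pi/2),\qquad r=\frac{\log\alpha-\mu}{\sqrt{\sigma^2+\beta^2}},\qquad v=\arctan\frac\beta\sigma .$$
The curve becomes
$$f_\theta(x)=\Phi(t),\qquad t=\frac{x\cos v-r}{\sin v}.$$
The data are $k$ independent copies of $(X,Z)$, where $Z=1$ denotes a failure. With $R,S$ independent standard normal variables, one observation can be represented as
$$X=R\cos v+S\sin v,\qquad Z=\mathbf 1\{R>r\}. \tag{1}$$
We write
$$p=\Phi(-r),\qquad \rho=1+|r|,\qquad \lambda=k\,\Phi(-|r|).$$
Thus $p$ is the overall failure probability, and $\lambda$ is the expected count of the rarer outcome.

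An estimator is any measurable rule that turns the sample into a curve $\hat f:\mathbb R\to[0,1]$. Its loss and risk are
$$K(f,g)=\int\Big[f\log\frac fg+(1-f)\log\frac{1-f}{1-g}\Big]dP,\qquad \mathcal R_k(\theta,\hat f)=\mathbb E_\theta K(f_\theta,\hat f).$$
For a proper prior $\pi$ with posterior $\Pi$, the posterior mean curve is $\hat f_\pi=\int f_{\theta'}\,\Pi(d\theta')$.

This is the loss behind reference priors. By the chain rule, the mutual information of $k$ tests is the sum of the $\pi$-averaged risks of $\hat f_\pi$ at sample sizes $0,\dots,k-1$.

We also consider the quadratic error of the whole posterior,
$$\mathcal E_k(\theta,\pi)=\mathbb E_\theta\int\|f_{\theta'}-f_\theta\|_{L^2(P)}^2\,\Pi(d\theta').$$
It is the analogue of the quadratic error in [1], weighted by the IM distribution.

## 3. Constructing a minimax prior

We write $A\lesssim B$ if $A\le CB$ for a constant independent of $k$ and of the parameters. We write $A\asymp B$ if this holds in both directions. Constants may depend on the prior.

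### 3.1. Calculating the Jeffreys prior on the whole domain

The limits obtained in [1] vary one parameter at a time. In the coordinates $(r,v)$ there is a single uniform estimate.

**Proposition 1.** *Under Assumption 1, the Fisher information and the Jeffreys density satisfy*
$$\mathcal I(r,v)\asymp\varphi(r)\Big(\rho+\frac1v\Big)\mathrm{Id},\qquad J(r,v)\asymp\varphi(r)\Big(\rho+\frac1v\Big).$$

The infinite mass of $J$ comes entirely from the region $\rho v\ll1$, where the curves are close to step functions.

### 3.2. Practical implementation

Our upper bound holds for every prior whose density satisfies
$$\pi(r,v)\asymp\rho^m\varphi(r)\qquad\text{with } m=0\text{ or }m=1. \tag{2}$$
Such a prior is proper, so its posterior is proper for every sample. There are two natural examples.

The *capped Jeffreys prior*, with any fixed $\kappa>0$, is
$$\pi(r,v)\propto J(r,v)\min(1,\rho v/\kappa).$$
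It satisfies (2) with $m=1$, and it is proportional to $J$ wherever $\rho v\ge\kappa$.

The *normal–half-Cauchy prior* makes $p$ and $v$ independent and uniform. It satisfies (2) with $m=0$. In the original parameters,
$$\beta/\sigma\sim\text{half-Cauchy},\qquad \log\alpha\mid\beta\sim\mathcal N(\mu,\sigma^2+\beta^2).$$
Its density requires no numerical integration. The variance $\sigma^2+\beta^2$ is the one found in [1] in the tails of the Jeffreys prior.

### 3.3. Risk of the posterior

**Theorem 1.** *Suppose that Assumption 1 holds and that $\pi$ satisfies (2). There is a constant $C$ such that, for all $k\ge3$ and all $\theta$,*
$$k\,\mathcal R_k(\theta,\hat f_\pi)\le\tfrac12\lambda e^{-\lambda}\log\log k+C,\qquad k\,\mathcal E_k(\theta,\pi)\le C. \tag{3}$$
*Conversely, every estimator satisfies*
$$\sup_\theta\,k\,\mathcal R_k(\theta,\hat f)\ge\frac{\log\log k}{2e}-C. \tag{4}$$
*Hence the minimax risk and the maximal risk of $\hat f_\pi$ both equal*
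$$\frac{\log\log k}{2e\,k}+O\Big(\frac1k\Big).$$

### 3.4. Discussion

The leading term comes from samples in which only one outcome is observed. Consider the curves with $p=1/k$, for which $r\sim\sqrt{2\log k}$. By (1), their failures occur near $x=r\cos v$. As $v$ varies, the number of distinguishable locations is of order $\sqrt{\log k}$. With probability about $1/e$ no failure is seen, and the estimator must spread its prediction over all these locations. The cost is about $e^{-1}\log\sqrt{\log k}$, divided by $k$.

Proposition 1 explains why the Jeffreys prior is suitable. For large $r$ and $v\ge1/\rho$, it is uniform in $v$ up to constants. It therefore spreads its mass evenly over these locations.

## 4. Competing approaches

**Theorem 2.** *Suppose that Assumption 1 holds.*

*(a) Let $\hat f$ be an estimator whose value is always a log-normal curve, a constant or a unit step. For a universal $c>0$ and all large $k$,*
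$$\sup_\theta\mathcal R_k(\theta,\hat f)\ge c\,\frac{\log k}{k}.$$

*(b) Let $\pi$ be a fixed proper prior under which $\log\alpha$ is normal and independent of $\beta$. Fix any $\beta$ above the lower endpoint of its prior support. For some $c>0$ and all large $k$,*
$$\sup_{\alpha>0}\mathcal R_k(\theta,\hat f_\pi)\ge c\,\frac{\log k}{k}.$$

Part (a) covers maximum likelihood, penalized likelihood, and any curve obtained from a posterior point estimate of $(\alpha,\beta)$. To be optimal, an estimator must leave the log-normal family, as the posterior mean does.

Part (b) covers independent log-normal priors. It also covers the version of the prior of [4] used in [1], after any truncation in $\beta$ that makes it proper. The unfavorable curves have a fixed $\beta$ and rarely fail.

## 5. Estimation without the log-normal assumptions

Now let $(X,Z)$ have an arbitrary law on $\mathbb R\times\{0,1\}$. The true curve need not even be monotone. Define
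$$\mathcal L(g)=-\mathbb E\big[Z\log g(X)+(1-Z)\log(1-g(X))\big].$$
Let $F$ be either $\Phi$ or the logistic function, and put $f_\xi(x)=F(\xi_0+\xi_1x)$ for $\xi\in\mathbb R^2$.

**Theorem 3.** *There are universal constants $c,C>0$ such that, for both links and all large $k$,*
$$c\,\frac{\log\log k}{k}\le\inf_{\hat f}\ \sup_{\text{law of }(X,Z)}\Big[\mathbb E\,\mathcal L(\hat f)-\inf_{\xi\in\mathbb R^2}\mathcal L(f_\xi)\Big]\le C\,\frac{\log\log k}{k}.$$
*Here $\hat f$ is computed from $k$ i.i.d. observations, with no knowledge of their law.*

The estimator is built from finite Bayesian mixtures and differs from that of Theorem 1. If the sample looks like one drawn from the model, only a power of $\log k$ candidate curves need to be considered. Otherwise, the departure from the model can itself be used to predict better.

The IM must be scalar. With two IMs and arbitrary laws, the minimax risk is at least of order $(\log k)/k$ (Appendix B.1).

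## 6. Conclusion

Under the log-normal assumptions, the capped Jeffreys prior is minimax in Kullback–Leibler risk up to $O(1/k)$, over the whole parameter space and including degenerate samples. Plug-in estimates and the usual independent priors have a strictly worse worst-case rate. This gives a theoretical counterpart to the comparisons in [1]. For a scalar IM, the rate $(\log\log k)/k$ remains optimal under arbitrary misspecification.

The constants $C$ have not been optimized, so these results do not rank the methods at a particular small sample size. The exact constant in Theorem 3 remains open.

## Appendix A. Prior and posterior estimates

This appendix proves Proposition 1 and the bounds (3). Primes denote quantities attached to $\theta'$. We define $r_k>0$ by $\Phi(-r_k)=1/k$ and put $\rho_k=1+r_k\asymp\sqrt{\log k}$.

### A.1. Gaussian estimates and proof of Proposition 1

Mills' inequalities give
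$$\Phi(t)\Phi(-t)\asymp\frac{\varphi(t)}{1+|t|},\qquad \omega(t):=\frac{\varphi(t)^2}{\Phi(t)\Phi(-t)}\asymp(1+|t|)\varphi(t).$$
If $|r-r'|\lesssim1/\rho$, then $\rho\asymp\rho'$ and $\varphi(r)\asymp\varphi(r')$.

On $r\ge0$, the derivative of $-\log\Phi(-r)$ is of order $\rho$. Hence, for $r,r'\ge0$ and $D=1+|\log(p'/p)|$,
$$(\rho+\rho')|r-r'|\lesssim D,\qquad \rho/\rho'+\rho'/\rho\lesssim D. \tag{A.1}$$

The substitution $x=r\cos v+s\sin v$ gives
$$t=-r\sin v+s\cos v,\qquad \varphi(x)\varphi(t)\,dx=\varphi(r)\sin v\;\varphi(s)\,ds, \tag{A.2}$$
$$t'-t=\frac{r\cos(v-v')-r'+s\sin(v-v')}{\sin v'}. \tag{A.3}$$
At fixed $x$ we have $\nabla_\theta t=-(1,s)/\sin v$. Therefore
$$\mathcal I(\theta)=\int\omega(t)\,\nabla t\,\nabla t^{\mathsf T}dP\asymp\frac{\varphi(r)}{\sin v}\int\begin{pmatrix}1&s\\ s&s^2\end{pmatrix}(1+|t|)\varphi(s)\,ds .$$
The ratio $(1+|t|)/(1+|r|\sin v)$ lies between $(1+|s|)^{-1}$ and $1+|s|$. Proposition 1 follows. ∎

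### A.2. Distances between curves

Let $h$ be the Hellinger distance between laws of one observation, normalized so that their affinity is $1-h^2/2$. Put
$$\chi^2(f,g)=\int\frac{(f-g)^2}{g(1-g)}\,dP,\qquad H_\theta(\delta)=\varphi(r)\,\delta^2\Big(\rho+\frac1{v+\delta}\Big).$$
For $b\ge1$,
$$bH_\theta(\delta)\le H_\theta(b\delta)\le b^2H_\theta(\delta),\qquad H_\theta(1/\rho)\asymp\Phi(-|r|). \tag{A.4}$$
Also, $H_\theta(\delta)\asymp H_{\theta'}(\delta)$ when $|\theta-\theta'|\lesssim\delta\lesssim1/\rho$.

**Lemma 1.**

*(i) If $\delta=|\theta-\theta'|\le1/\rho$, then $h^2(\theta,\theta')\lesssim H_\theta(\delta)$.*

*(ii) For all $\theta,\theta'$, we have $h^2(\theta,\theta')\gtrsim H_\theta(\bar\delta)$, where $\bar\delta=\min(|\theta-\theta'|,1/\rho)$.*

*(iii) There is $c_0\in(0,1)$ with the following property. For $0<\delta\le c_0/\rho$, there is a set $B$ of area $\asymp\delta^2$, within distance $\lesssim\delta$ of $\theta$, on which $\chi^2(f_\theta,f_{\theta'})\lesssim H_\theta(\delta)$.*

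*Proof.* (i) The Hellinger distance is at most the Fisher length of any connecting path. Join both points by segments to $(r,\bar v)$, where $\bar v=\max(v,v',\delta)$. Each segment has Euclidean length at most $2\delta$. Along it, the inverse square root of the second coordinate has mean at most $2\bar v^{-1/2}$. Proposition 1 gives the bound.

(ii) The function $\arcsin\sqrt{\Phi(t)}$ has derivative $\sqrt{\omega(t)}/2$. So the squared Hellinger distance between Bernoulli laws with means $\Phi(t)$ and $\Phi(t')$ is at least a constant times
$$(1+|t|)\varphi(t)\min\Big(|t-t'|,\frac1{1+|t|}\Big)^2. \tag{A.5}$$
If $|r-r'|\ge1/\rho$, apply this to the marginal laws of $Z$. Otherwise the claim is symmetric in $\theta,\theta'$ up to constants, and we may assume $v\ge v'$.

Put $A=r\cos(v-v')-r'$. Then $|A|+|v-v'|\gtrsim\bar\delta$, because either $|v-v'|\ge1/\rho$ or $|A|\ge|r-r'|-|v-v'|/2$.

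For $s$ in one of the intervals $[1/2,1]$ and $[-1,-1/2]$, the terms $A$ and $s\sin(v-v')$ have the same sign. On that interval, $|t-t'|\gtrsim\bar\delta/v$ and $1+|t|\asymp1+\rho v$. By (A.2) and (A.5),
$$h^2\gtrsim\varphi(r)\Big(\rho+\frac1v\Big)\min\Big(\bar\delta,\frac v{1+\rho v}\Big)^2 .$$
This proves the claim when $\bar\delta\le12v$.

If $\bar\delta>12v$, then $|r-r'|\ge\bar\delta/2$. By reflection, assume $r'>r$. For $x\in[r+\bar\delta/8,r+\bar\delta/4]$ we have $|x|(1-\cos v)\le v/2$, which gives $t\ge1$ and $t'\le0$. Hence $h^2\gtrsim\varphi(r)\bar\delta\gtrsim H_\theta(\bar\delta)$.

(iii) Using (A.2) at $\theta'$,
$$\chi^2(f_\theta,f_{\theta'})\lesssim\varphi(r')\,v'\int(1+|t'|)\Big(\frac{\Phi(t)-\Phi(t')}{\varphi(t')}\Big)^2\varphi(s)\,ds. \tag{A.6}$$

Suppose first that $\delta\le c_0v$. Let $B$ be the set of parameters within distance $\delta$ of $\theta$. By (A.3) with the roles exchanged, $\Delta=t-t'$ satisfies $|\Delta|\lesssim\delta(1+|s|)/v$. Moreover $|t'|\lesssim\rho v+|s|$, so $|t'\Delta|\lesssim c_0(1+s^2)$. We use
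$$|\Phi(t)-\Phi(t')|\le|\Delta|\,\varphi(t')e^{|t'\Delta|}.$$
For small $c_0$, (A.6) is then $\lesssim\varphi(r)(1+\rho v)\delta^2/v\asymp H_\theta(\delta)$.

Suppose next that $\delta>c_0v$. Put $\delta_1=\delta/c_0\in(v,1/\rho]$ and
$$B=[r-\delta_1,r+\delta_1]\times[\delta_1,1.2\,\delta_1].$$
On $B$,
$$t=\frac{\tan v'}{\tan v}(t'-b),\qquad b=\frac{r\cos v'/\cos v-r'}{\sin v'},\qquad |b|\lesssim1 .$$
The slope is at least one. For $|t'|\ge|b|$, both $\Phi(t)$ and $\Phi(t')$ are therefore within $\Phi(|b|-|t'|)$ of $\mathbf 1\{t'>0\}$. It follows that $|\Phi(t)-\Phi(t')|\lesssim\varphi(t')e^{C|t'|}$ everywhere. Since $|t'|\lesssim1+|s|$, (A.6) is $\lesssim\varphi(r)\delta\lesssim H_\theta(\delta)$. ∎

### A.3. Samples with at least one failure

Fix the true parameter $\theta$ and write $f=f_\theta$ and $\hat f=\hat f_\pi$. By the symmetry $(x,z,r)\mapsto(-x,1-z,-r)$, we may assume $r\ge0$, so that $\lambda=kp$. Let $N$ be the number of failures. Let $L_i(\theta')$ be the likelihood ratio of $\theta'$ to $\theta$ for the first $i$ observations.

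Take the largest $\delta\le c_0/\rho$ such that $kH_\theta(\delta)\le1$, and let $B$ be given by Lemma 1(iii). By (A.4),
$$\frac1{\rho\delta}\lesssim1+\lambda,\qquad \pi(B)\asymp p\,\rho^{m+1}\delta^2. \tag{A.7}$$
Define
$$T^2=\frac1{\pi(B)}\int e^{kh^2(\theta,\theta')/100}L_k\,d\pi,\qquad U=\frac{\pi(B)}{\int_BL_k\,d\pi}.$$
Since $\mathbb E_\theta[1/L_k]=(1+\chi^2)^k$, Jensen's inequality gives $\mathbb E_\theta U\lesssim1$.

The next lemma uses the square-root method of Le Cam [16] and Walker [17]. The additional point is that a single failure removes the growth caused by the many possible values of $v$.

**Lemma 2.** $\mathbb E_\theta[T^{1/2};N\ge1]\lesssim1$.

*Proof.* Call a parameter set $Q$ a *cell* if its Hellinger diameter is at most $h_Q/2$, where $h_Q=\inf_{\theta'\in Q}h(\theta,\theta')$. Let $o_Q$ be the supremum of $\int\sqrt{fg}\,dP$ over mixtures $g$ of curves in $Q$.

Put $M_i=\int_QL_i\,d\pi/\pi(Q)$. The ratio $M_i/M_{i-1}$ is the likelihood ratio of a mixture $g_i$ of curves in $Q$, determined by the past. Convexity of $h^2$ and the triangle inequality give $h(f,g_i)\ge h_Q/2$. Thus the conditional mean of $\sqrt{M_i/M_{i-1}}$ is at most $e^{-h_Q^2/8}$. With the extra factor $\mathbf 1\{Z_i=1\}$, it is at most $o_Q$.

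Let $T_Q^2$ be the contribution of $Q$ to $T^2$. Since $h\le3h_Q/2$ on $Q$ and $\mathbf 1\{N\ge1\}\le\sum_iZ_i$, we obtain
$$\mathbb E_\theta[T_Q;N\ge1]\le\sqrt{\frac{\pi(Q)}{\pi(B)}}\;\min(1,k\,o_Q)\;e^{-kh_Q^2/20}. \tag{A.8}$$
Square roots are subadditive, so contributions can be summed over a partition.

*Parameters within $1/\rho$ of $\theta$.* On the ball of radius $\delta/c_0$ we have $kh^2\lesssim1$. Since $\mathbb E_\theta L_k=1$, this ball contributes $O(1)$ to $\mathbb E_\theta T$.

If this ball is not the whole region, then $kH_\theta(\delta)=1$. By Lemma 1 and (A.4), the shell at distance of order $2^j\delta$ splits into a bounded number of cells. Each has $\pi(Q)\lesssim4^j\pi(B)$ and $kh_Q^2\gtrsim2^j$. By (A.8), the shells contribute $O(1)$ in total.

*A partition of the remaining parameters.* Fix a small $\eta>0$. Cut the $r'$-axis into intervals on which the log-odds of $p'$ runs through $[j\eta,(j+1)\eta)$, $j\in\mathbb Z$. Their lengths are of order $\eta/\rho'$. Cut each resulting strip into $O(\rho'/\eta)$ rectangles with sides of that order, and remove the region already treated.

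Lemma 1(ii), applied at $\theta'$, gives $h_Q^2\gtrsim\Phi(-|r'|)$. By Lemma 1(i), the squared diameter of $Q$ is $\lesssim\eta\,\Phi(-|r'|)$. So these sets are cells once $\eta$ is small enough. Lemma 1(ii) at $\theta$, together with $h\ge|\sqrt p-\sqrt{p'}|$, also gives
$$h_Q^2\gtrsim p+p'.$$

*Strips with $r'\ge0$.* With $D$ as in (A.1), we claim that
$$\sum_{Q\text{ in the strip}}o_Q\lesssim D^2\sqrt{pp'}. \tag{A.9}$$
Each term is $\lesssim\sqrt{pp'}$. If $r<1$, there are $O(\rho')=O(D)$ terms, and the claim follows.

Let $r\ge1$. By (1), the law of $X$ given failure has exponential tails around $r\cos v$ at scale $w=v+1/\rho$. For a mixture over $Q$, the same holds around $r'\cos v'$ at scale $w'$. Splitting the line between the two centers and applying Cauchy–Schwarz gives
$$o_Q\lesssim\sqrt{pp'}\,\exp\Big(-c\,\frac{|r\cos v-r'\cos v'|}{w+w'}\Big).$$
Suppose that $|v-v'|\ge C_1D/\min(\rho,\rho')$, with $C_1$ large. Then $w+w'\lesssim v+v'$, and (A.1) gives
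$$|r\cos v-r'\cos v'|\ge r|\cos v-\cos v'|-|r-r'|\gtrsim\rho|v-v'|(v+v').$$
The exponential factors of these cells sum to $O(1+\rho'/\rho)=O(D)$. There are $O(D^2)$ other cells. This proves (A.9).

By (A.1) and (A.7), $\pi(Q)/\pi(B)\lesssim D(1+\lambda)^2p'/p$. Therefore the sum of (A.8) over a strip is at most a constant times
$$D^3(1+\lambda)\,kp'\,e^{-c(\lambda+kp')}.$$
The values of $kp'$ are geometrically spaced, and $D\le1+|\log\lambda|+|\log kp'|$. Summing over the strips gives $O(1+\log_+^3(1/\lambda))$.

*Strips with $r'<0$.* Here $h_Q^2\gtrsim1$ and $o_Q\le\sqrt p$. Also,
$$\pi(Q)/\pi(B)\lesssim\varphi(r')\rho(1+\lambda)^2/p,\qquad \sum_Q\sqrt{\varphi(r')}\lesssim1.$$
The total contribution is $\lesssim\sqrt\rho\,k^2e^{-ck}\lesssim1+\log_+(1/\lambda)$.

We have shown that $\mathbb E_\theta[T;N\ge1]\lesssim1+\log_+^3(1/\lambda)$. Since $\mathbb P_\theta(N\ge1)\le\min(1,\lambda)$, Cauchy–Schwarz completes the proof. ∎

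We now bound the losses. Put $q=\Pi(B)$, and let $g_B$ be the posterior mean curve conditional on $B$. The definitions and Jensen's inequality give
$$\frac1q\le T^2U,\qquad k\int h^2\,d\Pi\le100\log(T^2U),\qquad k\chi^2(f,g_B)\lesssim1 .$$
For positive numbers $u,w,g$ with $w\ge qg$,
$$u\log\frac uw-u+w\lesssim\Big(1+\log\frac1q\Big)(\sqrt u-\sqrt w)^2+\frac{(u-g)^2}g .$$
This is immediate when $u\le4w$. Otherwise, use $u\le4(\sqrt u-\sqrt w)^2$ and
$$u\log\frac uw\le u\log\frac1q+\frac{(u-g)^2}g+u. \tag{A.10}$$
Apply the inequality to the probabilities that $f$, $\hat f$ and $g_B$ give to each outcome. Since $h^2(f,\hat f)\le\int h^2d\Pi$, we get
$$kK(f,\hat f)\lesssim\big(1+\log(T^2U)\big)^2\lesssim1+T^{1/2}+U.$$
Also $\|f_{\theta'}-f\|^2_{L^2(P)}\lesssim h^2$. By Lemma 2, the event $N\ge1$ contributes $O(1)$ to both quantities in (3).

### A.4. Samples without failure

On the event $N=0$, which has probability at most $e^{-\lambda}$, the likelihood is
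$$\ell(\theta')=\prod_{i\le k}(1-f_{\theta'}(X_i)).$$
Regard $\ell$ as a function of the IMs alone. Then $\mathbb E\,\ell(\theta')=(1-p')^k$.

Let $B_0=\{1/(2k)\le p'\le1/k,\ v'\ge\pi/3\}$, so that $\pi(B_0)\asymp\rho_k^m/k$. Define
$$V=\frac{\int e^{kp'/2}\ell\,d\pi}{\pi(B_0)},\qquad Y=-\frac{\int_{B_0}\log\ell\,d\pi}{\pi(B_0)},\qquad W=1+Y+\log_+V.$$
By (2) and (A.1), $\mathbb EV\lesssim1$.

A curve $g$ in $B_0$ satisfies $g(x)\le1/2$ for $x\le2r_k$, and $g(x)\le\Phi(x)$ for $x>2r_k$. Hence the first two moments of $-\log(1-g(X))$ are $O(1/k)$. It follows that $\mathbb EY^2\lesssim1$, and so $\mathbb EW^2\lesssim1$.

Jensen's inequality gives $\int_{B_0}\ell\,d\pi\ge\pi(B_0)e^{-Y}$. On $N=0$, therefore,
$$\Pi(B_0)\ge e^{-W},\qquad k\int\hat f\,dP=k\int p'\,d\Pi\le2W. \tag{A.11}$$
Since $\|f_{\theta'}-f\|_{L^2(P)}^2\le p+p'$, this completes the bound on $\mathcal E_k$.

*The non-failure term of $K$.* By (A.11), $1-\hat f\ge e^{-W}/2$ for $x\le2r_k$, so $-\log(1-\hat f)\lesssim W\hat f$ there. For $x>2r_k$, we have $-\log(1-\hat f)\lesssim W+x^2$. Thus
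$$k\int(1-f)\log\frac{1-f}{1-\hat f}\,dP\lesssim W^2,$$
and the right side has bounded expectation.

*The failure term of $K$.* By (A.10),
$$k\int f\log\frac f{\hat f}\,dP\le\lambda\log\frac1q+\lambda+C.$$
Moreover,
$$\log\frac1q\le\log\frac{\pi(B_0)}{\pi(B)}+\log_+V+\log_+U+\log\frac1{\ell(\theta)} .$$
By (A.1) and (A.7), the first term is at most $\log\rho_k+C(1+|\log\lambda|)$. By Cauchy–Schwarz, the next two have expectation $O(e^{-\lambda/2})$ on $N=0$. For the last term,
$$\mathbb E_\theta\Big[\log\frac1{\ell(\theta)};N=0\Big]=\mathbb E\Big[\ell(\theta)\log\frac1{\ell(\theta)}\Big]\le\mathbb E\sqrt{\ell(\theta)}\le e^{-\lambda/2}.$$
So the event $N=0$ contributes at most $\lambda e^{-\lambda}\log\rho_k+C$ to $k\mathcal R_k$. Since $\log\rho_k=\frac12\log\log k+O(1)$, this proves (3). ∎

## Appendix B. Lower bounds

We repeatedly use
$$K(f,g)\ge\int\Big(f\log\frac fg-f+g\Big)dP, \tag{B.1}$$
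whose integrand is nonnegative.

### B.1. The information carried by one failure

**Lemma 3.** *Let $P$ be any covariate law. Let $(f_u)$ be curves with $\int f_u\,dP=1/k$, and give $u$ a prior. Let $I$ be the mutual information between $u$ and a variable with law $kf_u\,dP$. Then the average risk of every estimator is at least*
$$\frac1k\Big[\Big(1-\frac1k\Big)^kI-\frac1e\Big].$$

*Proof.* Brackets denote averages over $u$. Fix the IMs, and let $g$ be the estimate returned when no failure occurs. Put
$$\ell_u=\prod_i(1-f_u(X_i)),\qquad \bar\ell=\langle\ell_u\rangle,\qquad \bar f=\langle f_u\rangle.$$
For every real $b$, $f\log(f/g)-f\ge fb-ge^b$. Use this in (B.1) with $e^b=\bar\ell f_u/\bar f$. Since $\ell_u\le1$, we have $\langle\ell_ue^b\rangle\le\bar\ell$, so the terms containing $g$ have a nonnegative sum. Hence
$$\langle\ell_uK(f_u,g)\rangle\ge\Big\langle\ell_u\int f_u\log\frac{f_u}{\bar f}\,dP\Big\rangle+\frac{\bar\ell\log\bar\ell}k .$$
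Take expectations, using $\mathbb E\ell_u=(1-1/k)^k$ and $\bar\ell\log\bar\ell\ge-1/e$. ∎

*Proof of (4).* Take $r=r_k$ and $v$ uniform on $(\pi/3,\pi/2)$, and condition on failure. By (1), $X$ has variance at most one given $v$, so its conditional differential entropy is bounded above.

Given $(R,v)$, the density of $X$ is at most $Ce^{-(x-R\cos v)^2/2}$. Averaging over $v$ bounds its marginal density by $C/r_k$. Therefore $I\ge\log r_k-C$. Lemma 3 gives (4), which completes the proof of Theorem 1. ∎

*Lower bound in Theorem 3.* When the model is correct, the excess loss equals $K$. Thus (4) settles the probit case.

For the logistic link, let $P=\mathcal N(0,1)$ and take $b$ uniform on $[0,\sqrt{(\log k)/2}]$. Choose $u_b$ such that $\int F(bx-u_b)\,dP=1/k$. Since $1/k\ge F(-u_b)/2$, we have $u_b\ge b^2$ for large $k$.

Using $F(t)\ge e^t/2$ for $t\le0$ and integrating over $x\le b$ gives $1/k\ge e^{b^2/2-u_b}/4$. Since $F(t)\le e^t$, the density of $X$ given failure is at most $4\varphi(x-b)$. The same entropy comparison yields $I\ge\frac12\log\log k-C$, and Lemma 3 applies. ∎

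With two IMs, take $P$ uniform on a circle. Steep probit or logistic surfaces approximate the indicators of arcs of mass $1/k$. For a uniformly rotated arc, $I=\log k$. Lemma 3 then gives the lower bound mentioned in Section 5.

### B.2. Proof of Theorem 2(a)

Take the two true parameters with $r=r_k$ and $\gamma=\cos v\in\{1/4,3/4\}$. Let $g$ be a possible estimate. Steps and the constants $0$ and $1$ have infinite loss. The other constants correspond to $v'=\pi/2$.

If $p'\ge(\log k)/k$, then (B.1) and the log-sum inequality give $kK(f,g)\ge\log k-\log\log k-1$.

Otherwise $r'\ge(1-o(1))r_k$. Put $\gamma'=\cos v'$. Given failure, (1) shows that $X=\gamma r_k+O(1)$ and $t=-r_k\sin v+O(1)$ in $L^2$. Hence
$$k\int f\log f\,dP\ge-(1-\gamma^2+o(1))\log k .$$
Next, $-\log\Phi(t')\ge\max(-t',0)^2/2$, and the right side is convex in $x$. Jensen's inequality gives, uniformly in $g$,
$$-k\int f\log g\,dP\ge(1-o(1))\frac{(1-\gamma\gamma')^2}{1-\gamma'^2}\log k .$$
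Since
$$\frac{(1-\gamma\gamma')^2}{1-\gamma'^2}=1-\gamma^2+\frac{(\gamma-\gamma')^2}{1-\gamma'^2},$$
we obtain $kK(f,g)\ge((\gamma-\gamma')^2-o(1))\log k$.

For every $g$, one of the two losses is therefore at least $(1/16-o(1))(\log k)/k$. The two no-failure likelihoods satisfy
$$\mathbb E\min(\ell_1,\ell_2)\ge\mathbb E\,\ell_1\ell_2\ge(1-2/k)^k.$$
Summing the two risks proves the claim. ∎

### B.3. Proof of Theorem 2(b)

Under the prior, $y=r'/\cos v'$ is normal with some variance $\tau^2$, and it is independent of $v'$. For fixed $A>0$,
$$\pi(y\ge Ar_k)=k^{-A^2/\tau^2+o(1)}. \tag{B.2}$$
Let $v_0$ be the lower endpoint of the support of $v'$, and take $\theta=(r_k,v)$ with the given $v>v_0$. Fix $v_2\in(v_0,v)$ and $b\in(\cos v,\cos v_2)$. Put $E=(-\infty,br_k]$. By (1), $\int_Ef_\theta\,dP\sim1/k$.

We show that the posterior mean misses these failures. For $v_1\in(v_0,v_2)$, let
$$G=\{v'\le v_1,\ y\ge r_k/\cos v_1\}.$$
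On $G$ we have $p'\le1/k$, so $\mathbb E[\ell(\theta)\ell(\theta')]\ge(1-2/k)^k$. Since $\ell\le1$, the event
$$N=0,\qquad \int\ell\,d\pi\ge c\,\pi(G) \tag{B.3}$$
has $\mathbb P_\theta$-probability bounded away from zero for a small $c>0$.

When $N=0$, the numerator of $\int_E\hat f_\pi\,dP$ is $\int(\int_Ef_{\theta'}dP)\,\ell\,d\pi$. Its expectation over the IMs is at most
$$\int\Big(\int_Ef_{\theta'}\,dP\Big)e^{-kp'}\,d\pi. \tag{B.4}$$
Fix a small $\varepsilon>0$. The region $r'<(1-\varepsilon)r_k$ contributes less than any power of $1/k$. On its complement, use $p'e^{-kp'}\le1/k$ and distinguish two cases.

- **$v'\le v_2$.** By (1), the probability of $E$ given failure is at most $\Phi(-((1-\varepsilon)\cos v_2-b)r_k)\le k^{-c_1}$. Here $c_1>0$ does not depend on $v_1$ or on sufficiently small $\varepsilon$. By (B.2), the prior mass of this region is at most $k^{c_1/2}\pi(G)$, provided $v_1$ is close to $v_0$ and $\varepsilon$ is small.
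- **$v'>v_2$.** By (B.2), the prior mass of this region is at most $k^{-c_2}\pi(G)$ for some $c_2>0$, provided $\varepsilon$ is small.

Thus (B.4) is at most $k^{-1-2c_3}\pi(G)$ for some $c_3>0$. By Markov's inequality and (B.3), $\int_E\hat f_\pi\,dP\lesssim k^{-1-c_3}$ with probability bounded away from zero. On that event, restrict (B.1) to $E$ and apply the log-sum inequality. This gives $K(f_\theta,\hat f_\pi)\gtrsim(\log k)/k$. ∎

## Appendix C. Proof of the upper bound in Theorem 3

Let $n=2\lfloor k/4\rfloor$ and $\Lambda=\log n$, with $k$ large. Round each curve to
$$[f]=\frac{\lfloor n^2f\rfloor+1}{n^2+1}.$$
This changes probabilities by at most $n^{-2}$, and $\mathcal L([f])\le\mathcal L(f)+n^{-2}$.

For a design $x_1,\dots,x_n$, let $\mathcal N$ be the set of vectors $([f_\xi](x_i))_{i\le n}$. Each vector is determined by the position of $\xi$ relative to at most $n^3$ lines. Hence $|\mathcal N|\le n^7$.

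We identify a vector with the corresponding product law on $\{0,1\}^n$, and define
$$d(f,g)^2=\sum_i\big(\arcsin\sqrt{f_i}-\arcsin\sqrt{g_i}\big)^2 .$$
The affinity of two Bernoulli laws is the cosine of the difference of these angles. So the affinity of $f$ and $g$ is at most $e^{-d(f,g)^2/2}$.

### C.1. Local complexity for an arbitrary design

**Lemma 4.** *For every design and every $f^0\in\mathcal N$, the set $\{f\in\mathcal N:d(f,f^0)\le\Lambda^2\}$ can be partitioned into at most $\Lambda^{63}$ classes. In each class, the coordinatewise minimum $l$ and maximum $u$ satisfy $d(l,u)\le\Lambda^{-3}$.*

*Proof.* Rounding changes $d$ by $O(n^{-1/2})$, so we may work with unrounded representatives. Write $t_i(\xi)=\xi_0+\xi_1x_i$, and let $t_i^0$ correspond to $f^0$.

Put $\vartheta=\arcsin\sqrt F$. For both links, $|(\log\vartheta')'(t)|\lesssim1+|t|$, and $\vartheta$ varies by $O(1/n)$ outside $[-2\Lambda,2\Lambda]$. Therefore, for $|b|\le1/\Lambda$,
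$$|\vartheta(t+b)-\vartheta(t'+b)|\lesssim|\vartheta(t)-\vartheta(t')|+1/n. \tag{C.1}$$

*Bands.* Group the indices into $O(\Lambda^2)$ bands according to $t_i^0$. Use intervals of length at most $1/\Lambda$ inside $[-2\Lambda,2\Lambda]$, and the two outer half-lines. In an inner band with left endpoint $\tau$, put
$$y_i(\xi)=\vartheta\big(\tau+t_i(\xi)-t_i^0\big)-\vartheta(\tau).$$
In an outer band, put $y_i(\xi)=\vartheta(t_i(\xi))-\vartheta(\pm\infty)$, with the sign of that band.

Each $y_i$ is an increasing function of an affine form in $\xi$. For fixed $\xi$, the values $y_i$ are monotone in $x_i$ within each band. By (C.1), for members of the ball,
$$\sum_iy_i(\xi)^2\lesssim\Lambda^4,\qquad |\vartheta(t_i(\xi))-\vartheta(t_i(\xi'))|\lesssim|y_i(\xi)-y_i(\xi')|+1/n. \tag{C.2}$$

*Blocks.* Sort each band by $x_i$. Divide each of its halves into blocks on which the rank from the nearer end lies in $[2^j,2^{j+1})$. There are $O(\Lambda^3)$ blocks in total. By monotonicity, all values on one side of an index $i$ have modulus at least $|y_i|$. Hence $|y_i|\lesssim b_j:=\Lambda^22^{-j/2}$ on such a block.

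*Classes.* Put $M=\lceil\Lambda^{14}\rceil$. Divide each block into at most $M$ consecutive pieces, each with at most $\lceil2^j/M\rceil$ indices. Classify the curves by the values of $\lfloor My_i/b_j\rfloor$ at the endpoints of all pieces. These values are determined by the position of $\xi$ relative to $O(\Lambda^3M^2)$ lines. So there are $O(\Lambda^6M^4)\le\Lambda^{63}$ classes.

Fix a member of a class, and let $\Delta$ be the variation of its sequence $y$ over a piece. By monotonicity, the values of all members on that piece lie in an interval of length at most $\Delta+2b_j/M$. The variations $\Delta$ sum to $O(b_j)$ over a block, and they vanish if $2^j\le M$.

The squared widths therefore sum to $O(2^jb_j^2/M)=O(\Lambda^4/M)$ over the indices of a block. By (C.2),
$$d(l,u)^2\lesssim\Lambda^7/M+1/n,$$
which is at most $\Lambda^{-6}$ for large $n$. ∎

### C.2. A short list of candidates

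Let $\tilde f\in\mathcal N$ maximize the likelihood of the first $n/2$ labels. Apply Lemma 4 around $\tilde f$. To each class associate the *candidate*
$$g_i=\frac{u_i}{1+u_i-l_i}\in[l_i,u_i].$$
There are only finitely many possible sets $\mathcal N$, so all these choices can be made measurable.

Let $d_1$ be the distance $d$ restricted to the first $n/2$ indices. Call a design *balanced* if, for all $f,g\in\mathcal N$,
$$d(f,g)>\Lambda^2\quad\Longrightarrow\quad d_1(f,g)^2\ge4\Lambda^3 .$$
An i.i.d. design is balanced with probability at least $1-1/n$. Indeed, given the unordered design, its first half is a uniform random subset. Maclaurin's inequality then gives $\mathbb Ee^{-d_1^2}\le e^{-cd^2}$ for each pair. A union bound gives a failure probability of at most $n^{14}e^{4\Lambda^3-c\Lambda^4}$.

For a balanced design and $f\in\mathcal N$, let $A_f$ be the set of label vectors for which every candidate has likelihood less than $e^{-1}$ times that of $f$ on the second half. For other designs, put $A_f=\varnothing$.

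**Lemma 5.** $f(A_f)\lesssim e^{-\Lambda^3}$.

*Proof.* Take a balanced design and draw the labels from $f$. The affinity bound and a union bound give
$$\mathbb P\big(d(\tilde f,f)>\Lambda^2\big)\le n^7e^{-2\Lambda^3}.$$
Outside this event, condition on the first half, and let $g$ be the candidate of the class containing $f$.

Put $\varepsilon=\Lambda^{-3}$. For either label, the ratio $\zeta_i$ of its probabilities under $f_i$ and $g_i$ is at most $1+u_i-l_i\le1+\varepsilon$. Since $\mathbb E_g\zeta_i=1$, Taylor's formula gives
$$\mathbb E_f\zeta_i^{1/\varepsilon}=\mathbb E_g\zeta_i^{1+1/\varepsilon}\le1+C\varepsilon^{-2}\,\mathbb E_g(\zeta_i-1)^2 .$$
The ratios are bounded, so $\sum_i\mathbb E_g(\zeta_i-1)^2\lesssim d(f,g)^2\le\varepsilon^2$. By Markov's inequality, their product over the second half exceeds $e$ with probability at most $Ce^{-1/\varepsilon}$. ∎

### C.3. Constructing the estimator

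Given the design, define two laws for the labels.

The law $Q_1$ predicts the second half from the first. It gives weight $1/2$ to the uniform mixture of the candidates, and weight $1/2$ to the uniform mixture over $\mathcal N$.

The law $Q_2$ concerns all $n$ labels and is given by
$$Q_2(z)\propto\sum_{f\in\mathcal N}f(z)\big(1+e^{\Lambda^3}\mathbf 1_{A_f}(z)\big).$$
By Lemma 5, its normalizing constant is at most $n^8$. The principle that data atypical for a model admit a shorter code is familiar from algorithmic statistics [19].

Now let the observations follow their true, arbitrary law. Fix $\xi$, put $f=[f_\xi]$, and let $\eta$ be the probability that the labels lie in $A_f$.

On the second half, the log-likelihood ratio of $f$ to $Q_1$ is always at most $8\Lambda$. It is $O(\log\Lambda)$ when the design is balanced and the labels lie outside $A_f$. Together with the definition of $Q_2$, this gives
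$$\mathbb E\log\frac f{Q_1}\le C\log\Lambda+8\Lambda\Big(\eta+\frac1n\Big),\qquad \mathbb E\log\frac f{Q_2}\le8\Lambda-\eta\Lambda^3. \tag{C.3}$$
The first ratio concerns the second half, and the second concerns the full sample.

We convert these laws into curves by averaging predictions [18], using the unlabeled IMs as in [11]. For a law $Q$ and an index $i$, replace $x_i$ by a variable $x$ and compute $Q(z_i=1\mid z_1,\dots,z_{i-1})$. The resulting curve does not depend on $(X_i,Z_i)$. Its expected loss is therefore $-\mathbb E\log Q(Z_i\mid Z_1,\dots,Z_{i-1})$.

Let $\hat f_1$ be the average of these curves for $Q_1$ over $i>n/2$. Let $\hat f_2$ be their average for $Q_2$ over $i\le n$. Convexity of $\mathcal L$, the chain rule and (C.3) give
$$\mathbb E\mathcal L(\hat f_1)-\mathcal L(f)\le\frac{C\log\Lambda+16\eta\Lambda}n,\qquad \mathbb E\mathcal L(\hat f_2)-\mathcal L(f)\le\frac{8\Lambda-\eta\Lambda^3}n .$$
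If $\eta\le1/\Lambda$, the first bound is $O((\log\Lambda)/n)$. If $\eta>1/\Lambda$, the second is negative for large $n$.

Finally, take $n$ unused observations. Apply the same conversion to the equal mixture of the product laws defined by $\hat f_1$ and $\hat f_2$. The resulting estimator satisfies
$$\mathbb E\mathcal L(\hat f)\le\min_{j=1,2}\mathbb E\mathcal L(\hat f_j)+\frac{\log2}n\le\mathcal L(f_\xi)+C\,\frac{\log\log k}k .$$
It depends neither on $\xi$ nor on the law of the data. Taking the infimum over $\xi$ proves Theorem 3. ∎
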